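# Quantum Markov chains that mix in one step but need order log log d steps to satisfy Doeblin's condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Power Method, Doeblin condition, quantum channels, linear matrix inequalities, mixing time, diamond norm

**Abstract.** For a stochastic matrix, the row minima of its powers determine the convergence time of the Power Method up to an absolute constant. For a Markov chain on $d\times d$ density matrices, the corresponding test is a Linear Matrix Inequality, known to be accurate within a factor $O(\log d)$. We prove that this factor cannot be replaced by a constant. For every large $d=2^n$, we construct an explicit non-reversible chain that takes every state to within $o(1)$ of $I/d$ in one step. Yet no average of its powers of degree at most $\frac19\log_2\log_2 d$ passes the test with any positive coefficient. The same chain separates the trace-norm and diamond-norm mixing times by a factor of order $\log\log d$. For chains driven by random stabilizer operations, this order is exact when mixing is measured with the random choices revealed. For general chains, the gap between $\log\log d$ and $\log d$ remains open. We also obtain a uniformly ergodic chain on infinitely many qubits that has no completely positive Doeblin minorization.

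## 1. Introduction

### 1.1. Motivation

Nesterov and Nemirovski [18] looked for convergence guarantees for the Power Method that can be read from the data and do not depend on the dimension. They used two characteristics of a stochastic matrix $A$. Doeblin's coefficient is the sum of the row minima of $A$, and it drives their Reduced Power Method. Dobrushin's coefficient $\|A\|_{01}$ is the exact contraction factor in the 1-norm. They also proved that the stationary state is unique if and only if some average of powers of $A$ has a positive row.

For stochastic matrices, the two characteristics are equivalent up to a constant rescaling of time (see [1] and Lemma 2). Thus the simple row test detects every instance of fast convergence.

Both characteristics make sense for quantum Markov chains, where probability vectors are replaced by density matrices [10,11,15,20]. Here a verifiable test is more valuable, since computing Dobrushin's coefficient is NP-hard [7]. Doeblin's coefficient remains tractable: it is the value of a semidefinite program of size polynomial in $d$. We ask whether it still detects fast convergence without a dimension-dependent loss.

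Let $\tau$ be the number of steps that halves all distances between states. Let $\kappa$ be the number of steps after which Doeblin's coefficient reaches $\frac12$. Then $\tau\le\kappa\le O(\tau\log d)$. A recent logarithmic bound of this kind is due to Hirche, George, Nuradha and Wilde [16, Proposition 18].

In the other direction, a single step can forget every input while preserving correlations with an entangled reference system. This was shown by Hayden, Leung, Shor and Winter [13], and studied further by Hayden and Winter [14]. However, the rank argument of [13] gives nothing for the square of the channel. To our knowledge, no example with unbounded ratio $\kappa/\tau$ was known.

We construct chains with
$$\tau=1,\qquad \kappa>\tfrac19\log_2\log_2 d .$$
Averaging the powers does not help, and the stationary state is perfectly conditioned. The delay has an operational meaning: throughout this time the chain remains correlated with a reference system. Hence the same loss affects every method of bounding the mixing time whose bounds remain valid in the presence of such a system.

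The example also bears on the discussion of Jordan blocks in [18, Section 4]. There, a long block appears to force a delay, but the delay is absent in the 1-norm. In our chain it is again absent in the 1-norm, while the certificate is delayed by the full length of the block.

We prove a matching upper bound for chains driven by random stabilizer operations, a class that contains our example. This bound refers to the mixing time with the random choices revealed. In terms of $\tau$ itself, we obtain a weaker bound involving the number of random bits per step. We do not determine the worst ratio $\kappa/\tau$ over all chains, or over reversible chains.

### 1.2. Contents

Section 2 introduces the test and recalls the known bounds. In Section 3 we construct a channel that forgets its input while using few random bits. In Section 4 we combine such channels into one homogeneous chain and prove the main result, Theorem 1. Section 5 gives the upper bounds for stabilizer chains. Section 6 treats infinitely many qubits.

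### 1.3. Notation

Logarithms are binary unless another base is shown. A system of $n$ qubits has dimension $d=2^n$. A *state* is a matrix $\rho\succeq0$ with $\operatorname{tr}\rho=1$, and $\rho_E$ is its marginal on a subsystem $E$. The symbol $\omega$ denotes the state proportional to the identity on the relevant system. We write $\|\cdot\|_1$ for the trace norm and put
$$\Delta(\rho,\rho')=\tfrac12\|\rho-\rho'\|_1 .$$

A *channel* is a completely positive trace-preserving linear map. Channels do not increase $\Delta$. The *Choi matrix* of a linear map $S$ is
$$J(S)=\sum_{i,j}E_{ij}\otimes S(E_{ij}),$$
where $E_{ij}$ are the matrix units. The map is completely positive if and only if $J(S)\succeq0$. If $S(\rho)=\sum_{i=1}^N K_i\rho K_i^*$, then $\operatorname{rank}J(S)\le N$. The *diamond norm* $\|S\|_\diamond$ is the supremum, over all reference systems $R$, of the norm of $\mathrm{id}_R\otimes S$ induced by $\|\cdot\|_1$.

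The Hermitian Pauli matrices on $n$ qubits are denoted by $P_x$, $x\in\mathbb F_2^{2n}$, with $P_0=I$. A *Clifford unitary* permutes them up to sign under conjugation. To *erase* a qubit means to replace it by a fresh qubit in the state $I/2$. A *stabilizer operation* is a composition of erasures and conjugations by Clifford unitaries.

Finally, $\mathcal Q_k$ is the set of polynomials $p$ of degree at most $k$ with nonnegative coefficients and $p(1)=1$.

## 2. The positive-row test for density matrices

For a channel $S$, define
$$\|S\|_{01}=\max_{\rho,\rho'}\Delta(S(\rho),S(\rho')),$$
$$\alpha(S)=\max\{\operatorname{tr}r:\ r=r^*,\ J(S)\succeq I\otimes r\}. \tag{2.1}$$
The first quantity is the norm of $S$ on traceless Hermitian matrices, so it is submultiplicative. The second is the quantum Doeblin coefficient [11]. We do not require $r\succeq0$, which only strengthens our lower bounds.

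The function $\alpha$ is concave and takes values in $[0,1]$. If $r$ is feasible for $S$ and $\Gamma$ is a channel, then $\Gamma(r)$ is feasible for $\Gamma S$. Thus
$$\alpha(\Gamma S)\ge\alpha(S). \tag{2.2}$$
A column-stochastic matrix $A$ defines the channel $\rho\mapsto\sum_{i,j}A_{ij}\rho_{jj}E_{ii}$. For this channel, (2.1) equals $\sum_i\min_jA_{ij}$.

For a channel $T$ from a system to itself, put
$$\tau(T)=\min\{t\ge1:\|T^t\|_{01}\le\tfrac12\},\qquad \kappa(T)=\min\{t\ge1:\alpha(T^t)\ge\tfrac12\}.$$
If $T$ has a unique stationary state $\rho_*$, we write $\Pi(X)=(\operatorname{tr}X)\rho_*$.

The three lemmas of this section are known in substance. We include their short proofs.

**Lemma 1.** *Let $\alpha=\alpha(T)>0$. Then the stationary state is unique, and*
$$\|T\|_{01}\le1-\alpha,\qquad \tfrac12\|T^t-\Pi\|_\diamond\le(1-\alpha)^t,\quad t\ge1 .$$

**Proof.** An optimal $r$ in (2.1) gives
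$$T(X)=(1-\alpha)\bar T(X)+(\operatorname{tr}X)\,r$$
for some channel $\bar T$. On traceless matrices, $T=(1-\alpha)\bar T$. This gives the first inequality and uniqueness. Since $\mathrm{id}-\Pi$ has traceless range,
$$T^t-\Pi=T^t(\mathrm{id}-\Pi)=(1-\alpha)^t\,\bar T^t(\mathrm{id}-\Pi).$$
It remains to use $\|\mathrm{id}-\Pi\|_\diamond\le2$. □

In this situation $\rho_*=\sum_{t\ge0}(1-\alpha)^t\bar T^t(r)$, which is the series summed by the Reduced Power Method of [18]. Lemma 1 shows that $\tau\le\kappa$. For stochastic matrices there is a dimension-free converse.

**Lemma 2.** *Every stochastic matrix satisfies $\alpha(A^2)\ge1-2\|A\|_{01}$. Consequently, $\kappa(A)\le4\tau(A)$.*

**Proof.** Let $\eta=\|A\|_{01}$, and let $\pi$ be a stationary vector. Every column of $A$ is within total variation distance $\eta$ of $\pi$. Hence
$$(A^2)_{ij}\ge\sum_l\min\{A_{il},\pi_i\}\min\{A_{lj},\pi_l\}\ge(1-\eta)\pi_i-\sum_l\pi_l(\pi_i-A_{il})_+ .$$
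The last expression does not depend on $j$, and its sum over $i$ is at least $1-2\eta$. For the second claim, apply this to $A^{2\tau}$. □

For channels, we have the following substitute.

**Lemma 3.** *Every channel $S$ on $n$ qubits satisfies*
$$\alpha(S)\ge1-\frac1d\sum_{x\ne0}\|S(P_x)\|_1 . \tag{2.3}$$
*Consequently, $\kappa(T)\le(2n+1)\tau(T)$.*

**Proof.** We have $J(S)=\frac1d\sum_xP_x^{\mathsf T}\otimes S(P_x)$. For a Hermitian matrix $Y$ with positive and negative parts $Y_\pm$,
$$P_x^{\mathsf T}\otimes Y+I\otimes|Y|=(I+P_x^{\mathsf T})\otimes Y_++(I-P_x^{\mathsf T})\otimes Y_-\succeq0 .$$
Therefore $r=\frac1d\big(S(I)-\sum_{x\ne0}|S(P_x)|\big)$ is feasible in (2.1). This proves (2.3). For the second claim, use $\|S(P_x)\|_1\le d\|S\|_{01}$, $x\neq0$, with $S=T^{(2n+1)\tau}$. □

## 3. Forgetting with few random bits

Our building block splits its input into a key and a message. It measures the key in a random basis, extracts almost uniform bits from the outcome, and uses them to encrypt the message. Then it discards the key.

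The ingredients are known. The encryption is the quantum one-time pad [2]. The use of a short hidden choice of basis comes from information locking [8]. The combination of mutually unbiased bases with extractors is due to Indyk [17] and to Fawzi, Hayden and Sen [9]; see [4] for measurements with quantum side information. We rely on two published results.

**Fact 1** ([3]). *On $N$ qubits there are $2^N+1$ orthonormal bases such that vectors from different bases have inner products of modulus $2^{-N/2}$. Each basis is the joint eigenbasis of a maximal commuting set of Pauli matrices. In particular, it is the image of the standard basis under a Clifford unitary.*

**Fact 2** ([6]). *There is an absolute constant $C_0$ with the following property. For all $N\ge\ell\ge2$ and $\delta\in(0,\frac12)$, there is a family of at most $2^{C_0\log^3(N/\delta)}$ linear maps $f_y:\mathbb F_2^N\to\mathbb F_2^\ell$ such that the following holds. Let $\xi_z\succeq0$, $z\in\mathbb F_2^N$, be matrices with $\sum_z\operatorname{tr}\xi_z=1$. Suppose that $\xi_z\preceq2^{-h}\sigma$ for all $z$, where $\sigma$ is a state and $h\ge\ell+C_0\log(N/\delta)$. Then, for uniform $y$,*
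$$\mathbb E_y\,\Delta\Big(\sum_zE_{f_y(z),f_y(z)}\otimes\xi_z,\ \ \omega\otimes\sum_z\xi_z\Big)\le\delta . \tag{3.1}$$

Fact 2 is the security of Trevisan's extractor [19] against quantum side information. Each output bit of this extractor is a coordinate, selected by $y$, of the encoding of $z$ in a list-decodable code. We take a Reed–Solomon code concatenated with the Hadamard code, so the maps $f_y$ are linear.

**Lemma 4.** *For every sufficiently large $m$, there is a family of channels $\Lambda_c$, $c\in\mathcal C(m)$, from $16m$ qubits to $m$ qubits, with $\log|\mathcal C(m)|=O(\log^3m)$ and the following properties.*

1. *Each $\Lambda_c$ applies a Clifford unitary and then discards the first $15m$ qubits.*
2. *For every Pauli matrix $P$ on $m$ qubits,*
$$\Lambda_c\big((I\otimes P)\rho(I\otimes P)\big)=P\Lambda_c(\rho)P. \tag{3.2}$$
3. *For every system $E$ of at most $2m$ qubits, every joint state $\rho$ of the input and $E$, and uniform $c$,*
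$$\mathbb E_c\,\Delta\big((\Lambda_c\otimes\mathrm{id}_E)(\rho),\ \omega\otimes\rho_E\big)\le\frac1m . \tag{3.3}$$

**Proof.** Split the input into a key $K$ of $N=15m$ qubits and a message $M$ of $m$ qubits. Take $q=4m$ of the bases from Fact 1, and denote them by $\{u_{\theta,z}\}_z$, $\theta=1,\dots,q$. Take the maps from Fact 2 with $\ell=2m$ and $\delta=\frac1{2m}$. For $c=(\theta,y)$, define
$$\Lambda_c(\rho)=\sum_zP_{f_y(z)}\,(u_{\theta,z}^*\otimes I)\,\rho\,(u_{\theta,z}\otimes I)\,P_{f_y(z)} .$$

This channel can be implemented by rotating the basis $\theta$ to the standard basis, applying $P_{f_y(z)}$ to $M$ under the control of $z$, and discarding $K$. Phases depending on $z$ do not affect the result. Since $f_y$ is linear, the controlled operation can therefore be taken to be a product of controlled-$X$ and controlled-$Z$ gates. This proves Item 1. Item 2 holds because Pauli matrices commute up to sign.

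To prove Item 3, fix $\rho$ and define the sets of heavy outcomes
$$H_\theta=\{z:\ u_{\theta,z}^*\rho_Ku_{\theta,z}>2^{-6m}\}.$$
Then $|H_\theta|\le2^{6m}$. Let $w_\theta$ be the total probability of $H_\theta$ in the basis $\theta$.

Consider the Gram matrix of all vectors $u_{\theta,z}$ with $z\in H_\theta$. Its absolute row sums are at most $1+q\,2^{6m}2^{-15m/2}\le2$. Its nonzero eigenvalues are those of $\sum_\theta\sum_{z\in H_\theta}u_{\theta,z}u_{\theta,z}^*$, so this matrix has norm at most 2. Hence $\sum_\theta w_\theta\le2$, that is,
$$\mathbb E_\theta\,w_\theta\le\frac1{2m}. \tag{3.4}$$

Now fix $\theta$. The system $F=M\otimes E$ has at most $3m$ qubits. Define matrices on $F$ by
$$\rho_z=(u_{\theta,z}^*\otimes I_F)\,\rho\,(u_{\theta,z}\otimes I_F),\qquad 
\xi_z=\mathbf 1_{\{z\notin H_\theta\}}\rho_z+2^{-N}\sum_{z'\in H_\theta}\rho_{z'} .$$
They satisfy
$$\sum_z\xi_z=\rho_F,\qquad \tfrac12\sum_z\|\xi_z-\rho_z\|_1\le w_\theta .$$
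Moreover, $\operatorname{tr}\xi_z\le2^{-6m}+2^{-15m}$, and therefore
$$\xi_z\preceq2^{1-6m}I_F\preceq2^{1-3m}\omega .$$
For large $m$, Fact 2 applies with $h=3m-1$. By the triangle inequality,
$$\mathbb E_y\,\Delta\Big(\sum_zE_{f_y(z),f_y(z)}\otimes\rho_z,\ \ \omega\otimes\rho_F\Big)\le\frac1{2m}+w_\theta . \tag{3.5}$$

Apply to both states in (3.5) the channel that reads $x\in\mathbb F_2^{2m}$ from the first factor, conjugates $M$ by $P_x$, and discards $x$. The first state becomes $(\Lambda_c\otimes\mathrm{id}_E)(\rho)$. The second becomes $\omega\otimes\rho_E$, because a uniformly random Pauli conjugation erases $M$. Averaging over $\theta$ and using (3.4), we obtain (3.3). □

The restriction on the size of $E$ is essential. A reference that is maximally entangled with the whole input can reproduce the measurement of the key. It then lacks only the short index $c$.

## 4. Chains with a delayed certificate

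We now apply Lemma 4 recursively, so that each message contains the keys for all later steps. To make the chain homogeneous in time, we run all levels at once in a shift register.

Fix an integer $k\ge1$ and a sufficiently large $n_0$. Let $B_j$ be a register of $n_j=16^jn_0$ qubits, $j=0,\dots,k$. For $j\ge1$, let $\Lambda^{(j)}_{c_j}$ be the channels of Lemma 4 with $m=n_{j-1}$. They map $B_j$ to $B_{j-1}$. Denote their uniform average by $\Lambda^{(j)}$. Put
$$\mathcal C=\mathcal C(n_0)\times\dots\times\mathcal C(n_{k-1}).$$
For $c\in\mathcal C$, define a channel on $B_0\otimes\dots\otimes B_k$ by
$$\Phi_c(\rho)=\big(\Lambda^{(1)}_{c_1}\otimes\dots\otimes\Lambda^{(k)}_{c_k}\big)(\rho_{B_1\dots B_k})\otimes\omega, \tag{4.1}$$
and let $T=\mathbb E_c\Phi_c$, with $c$ uniform.

Thus $B_0$ is discarded, every other register is encrypted into its predecessor, and $B_k$ is refilled with $\omega$. Each $\Phi_c$ is a stabilizer operation. Indeed, it applies Clifford unitaries, erases $B_0$ and all the keys, and permutes the qubits. The erased qubits number exactly $n_k$ and form the new register $B_k$.

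Each $\Lambda^{(j)}$ maps $\omega$ to $\omega$. By induction, after $t\le k+1$ steps the last $t$ registers are in the state $\omega$, independently of the others. Therefore
$$T^{k+1}=\Pi,\qquad \rho_*=\omega . \tag{4.2}$$

**Lemma 5.** *For every reference $R$ of at most $n_0$ qubits and every joint state $\rho$,*
$$\mathbb E_c\,\Delta\big((\mathrm{id}_R\otimes\Phi_c)(\rho),\ \rho_R\otimes\omega\big)\le\frac{16}{15\,n_0}. \tag{4.3}$$

**Proof.** For $j=0,\dots,k$, define
$$\eta_j=\big(\mathrm{id}_R\otimes\Lambda^{(1)}_{c_1}\otimes\dots\otimes\Lambda^{(j)}_{c_j}\big)(\rho_{RB_1\dots B_j})\otimes\omega ,$$
where $\omega$ occupies $B_j,\dots,B_k$. The two states in (4.3) are $\eta_k$ and $\eta_0$.

The system $E=R\otimes B_1\otimes\dots\otimes B_{j-1}$ has at most $n_0+\dots+n_{j-1}\le2n_{j-1}$ qubits. Apply (3.3) to the input $B_j$ and this system. Then apply the channels of the lower levels to $E$, which cannot increase the distance. We get $\mathbb E_c\Delta(\eta_j,\eta_{j-1})\le1/n_{j-1}$. Summing over $j$ gives (4.3). □

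A large reference behaves differently. Let $\Gamma$ be the channel that keeps only $B_0$, and put
$$\gamma=(k+1)\,|\mathcal C|\,4^{-n_0}. \tag{4.4}$$

**Lemma 6.** *If $\gamma<1$, then every $p\in\mathcal Q_k$ satisfies*
$$\alpha(\Gamma p(T))=0,\qquad \tfrac12\|\Gamma p(T)-\Gamma\Pi\|_\diamond\ge1-\gamma .$$

**Proof.** Let $d$ be the dimension of the whole system, let $b=2^{n_0}$, and put $S=\Gamma p(T)$. By (4.1),
$$\Gamma T^t(\rho)=\Lambda^{(1)}\Lambda^{(2)}\cdots\Lambda^{(t)}(\rho_{B_t}),\qquad 0\le t\le k. \tag{4.5}$$
This is a mixture of at most $|\mathcal C|$ channels. By Item 1 of Lemma 4, each of them applies a unitary and discards all but $n_0$ qubits. Such a channel has Choi rank at most $d/b$. Hence
$$\operatorname{rank}J(S)\le(k+1)\,|\mathcal C|\,\frac db=\gamma\,db .$$
Let $Y$ be the orthogonal projector onto the kernel of $J(S)$. Then $\operatorname{tr}Y\ge(1-\gamma)db>0$.

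On a maximally entangled input, $S$ and $\Gamma\Pi$ produce the states $J(S)/d$ and $I/(db)$. The test $Y$ has probability zero in the first state and at least $1-\gamma$ in the second. This proves the bound on the diamond norm.

Now let $P$ be a Pauli matrix on $B_0$. Let $U$ act as $P$ on the last $n_0$ qubits of every register $B_t$, and as the identity elsewhere. By (3.2) and (4.5),
$$S(U\rho U^*)=P\,S(\rho)\,P .$$
Equivalently, $J(S)$ commutes with $\bar U\otimes P$. Hence so does $Y$. The partial trace of $Y$ over the first factor therefore commutes with all Pauli matrices, and so equals $\beta I$ with $\beta>0$. If $J(S)\succeq I\otimes r$, then
$$0=\operatorname{tr}\big(YJ(S)\big)\ge\operatorname{tr}\big(Y(I\otimes r)\big)=\beta\operatorname{tr}r .$$
Thus $\alpha(S)=0$. □

We can now state the main result.

**Theorem 1.** *Let $n$ be sufficiently large, let $d=2^n$, and put $k=\lfloor\frac19\log n\rfloor$. There is a channel $T$ on $n$ qubits with unique stationary state $I/d$ and the following properties.*

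1. *It is a uniform mixture of $2^{O(\log^4n)}$ stabilizer operations.*
2. *It satisfies $\|T\|_{01}\le3/\sqrt n$.*
3. *For every $p\in\mathcal Q_k$,*
$$\alpha(p(T))=0,\qquad \tfrac12\|p(T)-\Pi\|_\diamond\ge1-2^{-\sqrt n}.$$
4. *It satisfies $T^{k+1}=\Pi$.*

*In particular, $\tau(T)=1$ and $\kappa(T)=k+1>\frac19\log\log d$.*

**Proof.** Use (4.1) with $n_0=\lceil\sqrt n\,\rceil$. The registers occupy at most $\frac{16}{15}n^{4/9}n_0\le n$ qubits. Let the remaining qubits be erased at every step. This does not affect (4.2) or the proofs of Lemmas 5 and 6.

By Lemma 4, $\log|\mathcal C|=O(k\log^3n)$, which gives Item 1. Lemma 5 and convexity give $\Delta(T(\rho),\omega)\le\frac{16}{15\sqrt n}$ for every state, and Item 2 follows. For large $n$ we have $\gamma\le2^{-n_0}$. Hence Item 3 follows from Lemma 6, inequality (2.2), and $\|\Gamma\|_\diamond=1$. Item 4 is (4.2). □

**Remark 1.** By Items 3 and 4, the restriction of $T$ to traceless matrices is nilpotent, and its largest Jordan block has size $k+1$. Doeblin's coefficient jumps from 0 to 1 exactly at step $k+1$. At the same step, half the diamond distance to $\Pi$ falls from $1-o(1)$ to 0. The Power Method has already converged, up to $o(1)$, at the first step.

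**Remark 2.** The separation persists in continuous time. The semigroup $T_t=e^{t(T-\mathrm{id})}$ satisfies $\|T_t\|_{01}\le e^{-t(1-3/\sqrt n)}$. In its Poisson expansion, the powers above $k$ have total weight at most $t/k$. Therefore
$$\tfrac12\|T_t-\Pi\|_\diamond\ge1-2^{-\sqrt n}-t/k .$$

## 5. Upper bounds for stabilizer chains

Our chain spends a fixed fraction of the surviving qubits at each step. We now show that this is unavoidable for stabilizer operations that forget in the averaged sense of (4.3).

Let $T=\mathbb E_c\Phi_c$ be any mixture of stabilizer operations on $n$ qubits. Let $\Psi_t$ be the composition of $t$ independent copies of $\Phi_c$. Define the *observed mixing time* of this representation by
$$\bar\tau=\min\Big\{t\ge1:\ \max_\rho\mathbb E\,\Delta(\Psi_t(\rho),\omega)\le\tfrac14\Big\}.$$
Here the initial state is fixed in advance, and the observer of the output is told which operations were drawn. By convexity, $\tau(T)\le\bar\tau$.

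For every stabilizer operation $\Phi$, there are a subspace $V(\Phi)\subseteq\mathbb F_2^{2n}$ and an injective linear map $L$ on it such that
$$\Phi(P_x)=\pm P_{Lx}\quad\text{for }x\in V(\Phi),\qquad \Phi(P_x)=0\quad\text{otherwise}. \tag{5.1}$$
This holds for Clifford conjugations and erasures, and it is preserved under composition (see [12] for the stabilizer formalism). Put $w(\Phi)=\dim V(\Phi)$. If $w(\Phi)=0$, then $\Phi$ maps every state to $\omega$.

**Lemma 7.** *For every stabilizer operation $\Phi$, there are an integer $a\ge\frac12w(\Phi)$ and a state $\rho$ with the following property. For each stabilizer operation $\Psi$, there is $u\in\{0,\dots,a\}$ such that*
$$w(\Psi\Phi)\le w(\Phi)-a+u,\qquad \operatorname{rank}\Psi(\rho)\le2^{-u}d . \tag{5.2}$$

**Proof.** Let $W=LV(\Phi)$, with $L$ as in (5.1). Commutation of Pauli matrices is governed by an alternating bilinear form. Hence $W$ contains a subspace $U$ of dimension $a\ge\frac12\dim W$ whose Pauli matrices commute. Let
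$$\rho=\frac1d\sum_{x\in U}\pm P_x$$
be the normalized projector onto one of their joint eigenspaces.

Put $V=V(\Psi)$ and $u=\dim(U\cap V)$. The quotient $(W\cap V)/(U\cap V)$ embeds into $W/U$. Since $w(\Psi\Phi)=\dim(W\cap V)$, this gives the first inequality.

By (5.1), there are $u$ independent Pauli matrices with expectations $\pm1$ in the state $\Psi(\rho)$. This state is thus supported in their joint eigenspace, which has dimension $2^{-u}d$. □

**Theorem 2.** *Let $T$ be a mixture of stabilizer operations on $n$ qubits.*

1. *If its observed mixing time is $\bar\tau$, then*
$$\kappa(T)\le\bar\tau\,\lceil\log_{4/3}(4n)\rceil .$$
2. *If the mixture has at most $2^s$ terms, where $s$ is an integer, and $\tau=\tau(T)$, then*
$$\kappa(T)\le\tau\big(3\lceil\log_{8/5}(2n)\rceil+36s\tau+38\big).$$

**Proof.** In both cases we divide time into blocks. We condition on the composition $\Phi$ of the previous blocks and apply Lemma 7 to the next block $\Psi$. The state $\rho$ depends only on $\Phi$.

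1. Take blocks of length $\bar\tau$. If $u\ge1$, then (5.2) gives $\Delta(\Psi(\rho),\omega)\ge\frac12$. Hence $\mathbb P(u\ge1)\le\frac12$ and $\mathbb Eu\le a/2$. It follows that
$$\mathbb E\,w(\Psi\Phi)\le\tfrac34w(\Phi).$$
Initially $w=2n$. After $\lceil\log_{4/3}(4n)\rceil$ blocks, $\mathbb Ew\le\frac12$. Thus, with probability at least $\frac12$, the composition maps every state to $\omega$. Consequently, $r=\omega/2$ is feasible in (2.1) for the corresponding power of $T$.

2. Take blocks of length $t=3\tau$, so that $\Delta(T^t(\rho),\omega)\le\frac18$. Put $\beta=st+3$. A block has at most $2^{st}$ possible values. By (5.2), the supports of all states $\Psi(\rho)$ with $u\ge\beta$ span a subspace of dimension at most $d/8$. This subspace has probability at most $\frac18+\frac18$ in the state $T^t(\rho)$. Hence $\mathbb P(u\ge\beta)\le\frac14$ and $\mathbb Eu\le\beta+a/4$. Therefore
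$$\mathbb E\,w(\Psi\Phi)\le\tfrac58w(\Phi)+\beta .$$

After $j=\lceil\log_{8/5}(2n)\rceil$ blocks, $\mathbb Ew\le1+\frac83\beta\le3\beta$. With probability at least $\frac34$, the composition $\Phi$ of these blocks satisfies $w(\Phi)\le12\beta$.

Put $l=12\beta+2$. For such $\Phi$, the sum in (2.3) for the channel $T^{l\tau}\Phi$ has at most $2^{12\beta}$ nonzero terms, each at most $2^{-l}d$. Thus $\alpha(T^{l\tau}\Phi)\ge\frac34$. Since $\alpha$ is concave and nonnegative,
$$\alpha(T^{l\tau+jt})\ge\tfrac9{16}.$$
It remains to note that $l=36s\tau+38$. □

By Lemma 5, the chain of Theorem 1 has $\bar\tau=1$. This gives the exact order.

**Corollary 1.** *Over all mixtures of stabilizer operations in dimension $d=2^n$ with finite $\bar\tau$, the supremum of $\kappa/\bar\tau$ is $\Theta(\log\log d)$ as $n\to\infty$.*

Similarly, Item 2 of Theorem 2 applies to stabilizer chains with bounded $\tau$ that use polylogarithmically many (in $n$) random bits per step. For them, $\kappa$ is at most a power of $\log\log d$.

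## 6. Infinitely many qubits

For a classical chain on a general state space, uniform ergodicity is equivalent to a Doeblin minorization of some power (see [1,5]). The construction of Section 4 shows that the completely positive analogue of this theorem fails.

Let $\mathfrak A$ be the $C^*$-algebra of countably many qubits, that is, the norm closure of the union of their finite tensor products. Let $\Theta_\infty$ map $X\in\mathfrak A$ to its normalized trace times the identity. Markov operators now act on observables. The norm dual to the diamond norm is the completely bounded norm $\|\cdot\|_{cb}$.

**Theorem 3.** *For every $\epsilon>0$, there is a unital, trace-preserving, completely positive map $\Theta$ on $\mathfrak A$ with the following properties.*

1. *For all $t\ge1$, we have $\|\Theta^t-\Theta_\infty\|\le\epsilon^t$.*
2. *For all $k$ and all $p\in\mathcal Q_k$, we have $\|p(\Theta)-\Theta_\infty\|_{cb}=2$.*
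3. *For no such $p$ is there a bounded Hermitian functional $\varphi$ with $\varphi(I)>0$ such that $X\mapsto p(\Theta)(X)-\varphi(X)I$ is completely positive.*

**Proof.** Take a sufficiently large $n_0\ge5/\epsilon$. Group the qubits into registers $B_j$ of sizes $n_j=16^jn_0$, $j\ge0$. On finite tensor products, define
$$\Theta(X_0\otimes\dots\otimes X_l)=I\otimes\Lambda^{(1)*}(X_0)\otimes\dots\otimes\Lambda^{(l+1)*}(X_l).$$
The adjoint maps $\Lambda^{(j)*}$ are unital and completely positive, and they preserve the normalized trace. Hence these definitions are consistent and extend to a map on $\mathfrak A$ with the same properties.

By Lemma 5 and duality, $\|(\Theta-\Theta_\infty)(X)\|\le\frac{32}{15n_0}\|X\|$ for every Hermitian $X$ supported on finitely many registers. Splitting a general element into its real and imaginary parts, and using density, we get $\|\Theta-\Theta_\infty\|\le5/n_0\le\epsilon$. Item 1 follows from $\Theta^t-\Theta_\infty=(\Theta-\Theta_\infty)^t$.

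Fix $k\ge1$ and $p\in\mathcal Q_k$. The restriction of $p(\Theta)$ to $B_j$ is the adjoint of the channel $\Gamma p(T)$ from Lemma 6, built on the registers $B_j,\dots,B_{j+k}$. With $k$ and $n_0$ fixed, its parameter (4.4) satisfies
$$\gamma_j\le2^{O(j^3)}\,4^{-16^jn_0}\to0\qquad(j\to\infty).$$
Lemma 6 gives $\|p(\Theta)-\Theta_\infty\|_{cb}\ge2(1-\gamma_j)$ for all large $j$. The upper bound 2 holds for any two unital completely positive maps. This proves Item 2.

Finally, a functional $\varphi$ as in Item 3 would restrict on $B_j$ to a feasible point of (2.1) with trace $\varphi(I)>0$. For large $j$, this contradicts Lemma 6. □
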